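# Planar Flow Reliability: A Subexponential Algorithm and Matching Bounds under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that a planar network of $m$ independently failing unit arcs can carry a prescribed flow is computed exactly in time $2^{O(\sqrt m)}$, up to a factor polynomial in the input length. The network need not be critical or acyclic, and its terminals may lie anywhere. With independent random integer capacities at most $U$, the time is $(U+1)^{O(\sqrt m)}$. The method also computes deadline probabilities in source-sink planar PERT networks with integer task times and unit delays, in time $2^{O(\sqrt m\log m)}$. Under the Exponential Time Hypothesis, both flow bounds are optimal up to the constant in the exponent. Under the same hypothesis, neither the flow problem nor the PERT problem can be solved in time $2^{o(\sqrt m)}$ or $g(r)m^{o(r)}$, even on source-sink planar $r$-critical networks, when $r$ is part of the input.

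**AMS Subject Classification** 90B25, 68Q25

**Keywords:** performability, flow, PERT, planar graph, Euler characteristic, subexponential algorithm

## 1 Introduction

The owner of a pipeline or a communication network usually needs more than a guarantee that its terminals stay connected. The network must still deliver a required amount after some of its components have failed. A project manager, likewise, needs a schedule to hold when some tasks run late. The probability of meeting such a requirement is a *performability* measure. We study the two measures considered by Ball, Hagstrom, and Provan [4, 5].

**THRESHOLD FLOW PROBLEM**

**Given:** A directed graph with $m$ arcs and terminals $s,t$; rational probabilities $p_e$; an integer $f$.

**Stochastic model:** Independently of the other arcs, $e$ has capacity 1 with probability $p_e$ and capacity 0 otherwise.

**To find:** The probability that the maximum $(s,t)$-flow is at least $f$.

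**THRESHOLD PROJECT SCHEDULING PROBLEM**

**Given:** An acyclic directed graph with $m$ arcs and terminals $s,t$; integer task times $a_e$; rational probabilities $p_e$; an integer $d$.

**Stochastic model:** Independently of the other arcs, $e$ has length $a_e$ with probability $p_e$ and length $a_e+1$ otherwise.

**To find:** The probability that no $(s,t)$-path is longer than $d$.

The flow problem is #P-hard on planar graphs already for $f=1$ [21]. Ball, Hagstrom, and Provan obtained polynomial algorithms by restricting attention to *$r$-critical* networks, which are built to survive $r$ failures with nothing to spare. They treated $r=1$ in [4] and source-sink planar networks with $r=2$ in [5]. They also observed that real networks may be only nearly critical, and they asked about larger $r$ and about multi-commodity requirements.

Their work combines two assumptions, planarity and criticality. We ask how much each contributes. Up to factors polynomial in the input length, our results are as follows.

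1. Planarity alone allows the threshold flow problem to be solved in time $2^{O(\sqrt m)}$. With arbitrary independent integer capacities at most $U$, the time is $(U+1)^{O(\sqrt m)}$. The bound also covers independent node failures and two undirected fractional commodities (Theorem 3.6 and Corollaries 3.7 and 3.8).
2. On source-sink planar graphs, the scheduling problem can be solved in time $2^{O(\sqrt m\log m)}$ (Corollary 3.7).
3. Under the Exponential Time Hypothesis (ETH), the exponents in item 1 are optimal up to constant factors. Criticality does not remove the $\sqrt m$ when $r$ is unrestricted. Moreover, for both problems, an algorithm that is polynomial for each fixed $r$ cannot have degree $o(r)$ (Theorem 4.4).

For *connectivity* in undirected planar networks, a bound exponential in the square root of the size goes back to Bienstock [8]. For directed graphs drawn in a disc, Bonamy et al. [10] showed that only $2^{O(h)}$ reachability relations can occur among $h$ boundary nodes, which is the fact needed when $f=1$. We know of no subexponential bound stated for general thresholds. Random path lengths have been studied at bounded treewidth $w$ [2, 3], but a bound such as Ando's $m^{O(w^2)}$ for uniform lengths [3] gives nothing when $w$ is near $\sqrt m$. Randomized approximation schemes have recently been found for two-terminal reliability [17] and for the survival of disjoint paths [11]. Our concern is exact computation.

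The difficulty is that a piece of a flow network has too many possible behaviors. With $h$ unit arcs crossing the boundary of a disc, there are $h^{\Omega(h)}$ possible sets of feasible boundary flows, since all positroids arise in this way [20]. For unit capacities, known encodings of planar distances [1] point to a bound of $2^{O(\sqrt m\log m)}$. For larger capacities, the direct description of a piece is a table of $h^2$ numbers.

We avoid listing behaviors. Instead we express each one as a *signed* sum of noncrossing systems of inequalities. There are only $(U+1)^{O(h)}$ such systems, and the Euler characteristic guarantees that the signed sum gives the right answer in every environment.

Several ingredients come from earlier work. Face potentials are standard in planar flow theory [18], as are recursions over noncrossing structures in planar algorithms [16]. Naiman and Wynn [19] used Euler characteristics and perturbed polyhedra to shorten inclusion-exclusion formulas. Derksen and Fink [14] expanded polymatroid polytopes into cones. Shrinking a table by Gaussian elimination is the rank-based approach of Bodlaender et al. [9].

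Section 2 collects the background. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 summarizes the results and the remaining gaps.

## 2 Background Material

We write $L$ for the length of the input. For a statement $A$, we write $[A]$ for 1 if $A$ holds and 0 otherwise.

### 2.1 Graph Preliminaries

Parallel arcs are allowed. Unless stated otherwise, connectivity and degree refer to the underlying undirected graph. For a node set $X$, let $E(X)$ be the set of arcs with both ends in $X$, and $\delta(X)$ the set with exactly one end in $X$.

In a connected plane graph, the circulations are exactly the vectors

$$x_e=y(\text{face right of }e)-y(\text{face left of }e), \tag{1}$$

where $y$ is a real *potential* on the faces. If $X$ and its complement both induce connected subgraphs, then $\delta(X)$ is a *bond*, and its dual edges form a simple cycle.

An acyclic graph is *source-sink planar* if it has a unique source $s$, a unique sink $t$, and a plane drawing with both on the outer face. Its $(s,t)$-dual is again source-sink planar [5, Section 2.1]. Flows of value $\varphi$ in that dual correspond, by taking differences along arcs, to node potentials with $y_s=0$ and $y_t=\varphi$.

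A *$k$-flow graph* is an acyclic graph in which one unit on every arc is an $(s,t)$-flow of value $k$. We take the characterizations in [5, Section 2.2] as definitions. A flow instance is *$r$-critical* if its graph is an $(f+r)$-flow graph. A scheduling instance is *$r$-critical* if all its $(s,t)$-paths have nominal length $d-r$.

**Definition.** A *hierarchy* for $G=(V,E)$ is a rooted binary tree whose leaves are the nodes of $G$. The set of leaves below a tree vertex is a *part*. For positive integer arc weights $c$, the *width* is the maximum of $c(\delta(X))$ over all parts $X$. In a *bond hierarchy*, $\delta(X)$ is a bond for every part $X\ne V$.

Hierarchies are rooted versions of the carvings of Seymour and Thomas. We use two published results.

- The nodes of a simple planar graph can be ordered so that $O\big((\sum_v\deg(v)^2)^{1/2}\big)$ edges leave each prefix [15].
- A 2-connected weighted planar graph has a minimum-width hierarchy that is a bond hierarchy, and one can be found in polynomial time [22, (5.1) and Section 9].

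**Lemma 2.1** *Let $G$ be 2-connected and planar, with maximum degree at most 6. A bond hierarchy of width $O\big((\sum_e c(e)^2)^{1/2}\big)$ can be found in polynomial time.*

**Proof:** Replace each arc $e$ by $c(e)$ parallel paths of length two. The resulting graph is simple and planar, and its squared degrees sum to $O(\sum_e c(e)^2)$. Order its nodes by the first result and restrict the order to $V$. The prefixes and the singletons form a hierarchy of the stated width. Now apply the second result. ∎

### 2.2 Relationship Between Threshold Problems and Interval Flows

Both threshold problems reduce to the following one.

**INTERVAL FLOW PROBLEM**

**Given:** A planar directed graph with $m$ arcs; integer node supplies $b_v$; for each arc, an interval $J_e$ with integer ends, called its *range*, and a rational probability distribution on the nonempty subintervals of $J_e$ with integer ends.

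**Stochastic model:** Each arc independently draws an interval $I_e$, called its *state*.

**To find:** The probability that the states are *feasible*, meaning that some flow $x$ has net outflow $b_v$ at every node and satisfies $x_e\in I_e$ on every arc.

Let $u_e$ be the length of $J_e$, and let $U\ge1$ be an upper bound on all $u_e$. A directed arc of random capacity $\kappa$ has state $[0,\kappa]$, and an undirected edge has state $[-\kappa,\kappa]$. The planar threshold flow problem is the case $U=1$, with supply $f$ at $s$ and $-f$ at $t$.

**Proposition 2.2** *The scheduling problem on a source-sink planar graph reduces to an interval flow problem with $m+1$ arcs and $U=2m$.*

**Proof:** Let $T_v$ be the longest nominal length of an $(s,v)$-path. We may assume $T_t\le d<T_t+m$, since otherwise the answer is 0 or 1. Let $\xi_e\in\{0,1\}$ be the delay of $e$. Consider node potentials $z$ with $0\le z_t-z_s\le d-T_t$ and

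$$\max\{-m,\ a_e+\xi_e+T_u-T_v\}\le z_v-z_u\le m\qquad\text{for each }e=(u,v).$$

If such a $z$ exists, summing along paths shows that the deadline is met. Conversely, suppose the deadline is met. The realized longest path length to $v$, minus $T_v$, lies in $[0,m]$ and defines such a $z$.

Add an arc $(s,t)$ for the first constraint and pass to the planar dual. By Equation 1, the constraints describe a circulation with random intervals. ∎

### 2.3 Polyhedral Facts

A *difference system* is a set of inequalities $y_j-y_i\le d_{ij}$. Each inequality is regarded as an arc from $i$ to $j$ of length $d_{ij}$. We use four classical facts; see [6, 7] for the last three.

**(P1)** A difference system is solvable if and only if it has no negative cycle. If it is solvable, its projection onto a subset of the variables is the difference system given by the shortest distances among them. A bounded solution set with integer data has integer vertices.

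**(P2)** *Euler characteristic.* Suppose the indicator functions of closed polyhedra $P_i$ satisfy $\sum_i\lambda_i\mathbf 1_{P_i}=0$. Then $\sum_i\lambda_i[P_i\cap Q\neq\emptyset]=0$ for every polytope $Q$.

**(P3)** *Brianchon–Gram identity.* For a nonempty polytope $P$ given by inequalities,
$$\mathbf 1_P=\sum_F(-1)^{\dim F}\mathbf 1_{C_F}.$$
The sum is over the nonempty faces, including $P$. The polyhedron $C_F$ is defined by those inequalities that are tight on all of $F$.

**(P4)** *Ehrhart's theorem.* Let $P$ be a nonempty polytope with integer vertices. For positive integers $\nu$, the number of points of $P$ with coordinates in $\frac1\nu\mathbb Z$ is a polynomial in $\nu$ with constant term 1.

## 3 The Interval Flow Problem

Give each arc the weight $c(e)=\lceil\log_2(u_e+3)\rceil$. Then $c(e)\ge2$, and $e$ has at most $4^{c(e)}$ states.

### 3.1 A Normal Form

A node of high degree can pass a large flow even when $U=1$. The weights let us remove such nodes without losing a logarithm in the exponent.

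**Proposition 3.1** *In polynomial time, an interval flow instance can either be solved or be replaced by an equivalent one with the following properties. The graph is plane and 2-connected, all supplies are zero, and a bond hierarchy of width $W=O(\sqrt m\log(U+1))$ is given.*

**Proof:** Delete loops. If the supplies do not sum to zero, or an isolated node has nonzero supply, the answer is 0. Otherwise delete isolated nodes; if nothing remains, the answer is 1. Connect the components by arcs of range $\{0\}$, and fix a plane drawing.

*Reducing degrees.* Replace each node $v$, of degree $d_v$, by a tree with one leaf for each incident arc, in cyclic order. Build the tree in rounds, pairing consecutive subtrees in each round. Then attach a root above it, and put the supply $b_v$ at the root.

By conservation, the flow on a tree arc is a signed sum of the flows on the original arcs below it. Let its range be the corresponding signed sum of ranges, and let its state always be this whole range. Feasibility is unchanged.

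Count the leaves as round 0. Round $i$ creates at most $2d_v/2^i$ subtrees, each with at most $2^i$ leaves. The squared weights in the tree of $v$ therefore sum to

$$O\Big(\sum_{i\ge0}d_v2^{-i}\big(i+\log(U+1)\big)^2\Big)=O\big(d_v\log^2(U+1)\big).$$

*Obtaining 2-connectivity.* Draw a parallel twin of range $\{0\}$ beside every arc. Subdivide every arc once. One half keeps the state of the arc, and the other half always has the whole range. Around each node that existed before the subdivision, join cyclically consecutive subdivision nodes by arcs of range $\{0\}$.

The graph is plane, with maximum degree at most 6. If an old node is deleted, its neighbors remain connected by the last arcs added. If a subdivision node is deleted, the old nodes remain connected through its twin, and every other node is adjacent to an old node. So the graph is 2-connected.

*Removing supplies.* Find an integer vector $x^0$, supported on a spanning tree, whose net outflows are the supplies. Subtract $x^0_e$ from the range and from every state of $e$.

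We now have $\sum_ec(e)^2=O(m\log^2(U+1))$, and Lemma 2.1 applies. ∎

### 3.2 Signatures

Assume the normal form and fix a part $X\ne V$. The duals of the arcs $e_1,\dots,e_h$ of $\delta(X)$ form a simple cycle through faces $g_1,\dots,g_h$, with $e_i$ between $g_i$ and $g_{i+1}$. This cycle bounds a closed disc $\Delta$ that contains the duals of $E(X)$. Write $y_i=y(g_i)$, and work throughout in the hyperplane $y_1=0$.

Let $\omega$ assign states to $E(X)$, and let $\omega'$ assign states to all other arcs. By Equation 1, these define two difference systems.

- The *inner system* requires $x_e\in I_e$ on $E(X)$ and $x_e\in J_e$ on $\delta(X)$.
- The *outer system* requires $x_e\in I_e$ on all arcs outside $E(X)$.

The systems share only the variables $y_1,\dots,y_h$. Let $P(\omega)$ and $Q(\omega')$ be their projections onto these variables. Both are bounded. By (P1), each is empty or is given by an integer difference system. Furthermore,

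$$\omega\cup\omega'\text{ is feasible}\iff P(\omega)\cap Q(\omega')\ne\emptyset. \tag{2}$$

Two ordered pairs of indices *cross* if their four indices are distinct and alternate around the cycle. A *pattern* $\pi$ is an integer difference system on $y_1,\dots,y_h$ in which no two index pairs cross. We also write $\pi$ for its solution set.

The next proposition is the basis of the algorithm.

**Proposition 3.2** *There is a set $\Pi(X)$ of at most $2^{6W}$ patterns with the following property. For each $\omega$ one can compute, in time $2^{O(W)}L^{O(1)}$, the nonzero entries of a vector $\sigma_\omega\in\{0,1,-1\}^{\Pi(X)}$ such that, for every $\omega'$,*

$$[\omega\cup\omega'\text{ is feasible}]=\sum_{\pi\in\Pi(X)}\sigma_\omega(\pi)\,[\pi\cap Q(\omega')\ne\emptyset]. \tag{3}$$

We call $\sigma_\omega$ the *signature* of $\omega$.

**Proof:** If $P(\omega)$ is empty, take $\sigma_\omega=0$. Otherwise let $d_{ij}$ be the shortest distance from $g_i$ to $g_j$ in the inner system. These are finite integers, and $P(\omega)$ is defined by $y_j-y_i\le d_{ij}$ for $i\neq j$.

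*Step 1: Uncrossing.* Suppose $(i,j)$ and $(i',j')$ cross. Shortest paths for the two pairs lie in $\Delta$, so they share a vertex. Exchanging their final portions gives

$$d_{ij}+d_{i'j'}\ge d_{ij'}+d_{i'j}. \tag{4}$$

To make this inequality strict, put

$$\varepsilon_{ij}=\frac{|i-j|\,(h-|i-j|)}{h^3},\qquad \tilde d_{ij}=d_{ij}+\varepsilon_{ij}.$$

Then $0<\varepsilon_{ij}\le 1/(4h)$. The four indices cut the cycle into consecutive segments of positive lengths $\ell_1,\ell_2,\ell_3,\ell_4$. Number them so that $\ell_1$ lies between $i$ and $j'$, and $\ell_3$ between $j$ and $i'$. Expanding the products gives

$$\varepsilon_{ij}+\varepsilon_{i'j'}-\varepsilon_{ij'}-\varepsilon_{i'j}=2\ell_2\ell_4/h^3>0.$$

So $\tilde d$ satisfies Inequality 4 strictly.

Let $\tilde P$ be the polytope defined by $y_j-y_i\le\tilde d_{ij}$. If two crossing pairs were both tight at a point $y$ of $\tilde P$, we would have

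$$\tilde d_{ij}+\tilde d_{i'j'}=(y_{j'}-y_i)+(y_j-y_{i'})\le\tilde d_{ij'}+\tilde d_{i'j},$$

a contradiction. Hence, for every nonempty face $F$ of $\tilde P$, the set $R_F$ of pairs tight on $F$ is noncrossing.

Let $\pi_F$ be the pattern consisting of the *unperturbed* inequalities $y_j-y_i\le d_{ij}$ for $(i,j)\in R_F$. Distinct faces have distinct sets $R_F$. Put $\sigma_\omega(\pi_F)=(-1)^{\dim F}$, and let all other entries be zero.

*Step 2: The identity.* If $Q=Q(\omega')$ is empty, both sides of Equation 3 vanish. Otherwise (P3) and (P2) give

$$[\tilde P\cap Q\ne\emptyset]=\sum_F(-1)^{\dim F}[C_F\cap Q\ne\emptyset].$$

Each bracket asks whether a difference system on $h$ variables has no negative cycle. A simple cycle has at most $h$ arcs, so the perturbation adds at most $1/4$ to its integer length. It is therefore negative with the perturbation exactly when it is negative without it. We may thus replace $\tilde P$ by $P(\omega)$ and each $C_F$ by $\pi_F$. With Equation 2, this proves Equation 3.

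*Step 3: Counting patterns.* Let $\Pi(X)$ consist of all patterns $\pi_F$ arising from any $\omega$. A noncrossing set of chords lies in one of at most $4^h$ triangulations of the $h$-gon. A triangulation has fewer than $2h$ chords, counting the sides, and each chord gives two ordered pairs. So there are at most $2^{6h}$ possible sets $R_F$, each with fewer than $4h$ pairs.

To count the right-hand sides, choose $y\in F$. The inner system confines $y_{i+1}-y_i$ to $J_{e_i}$ or to $-J_{e_i}$, according to the direction of $e_i$. This interval does not depend on $\omega$, and in $\tilde P$ it is exceeded by less than 1. Thus $\lfloor y_{i+1}\rfloor-\lfloor y_i\rfloor$ lies in a fixed set of $u_{e_i}+3$ integers. Since $y_1=0$, there are at most $\prod_i(u_{e_i}+3)\le2^W$ possible vectors $\lfloor y\rfloor$.

For $(i,j)\in R_F$ we have $d_{ij}=\lfloor y_j-y_i\rfloor$, which is either $\lfloor y_j\rfloor-\lfloor y_i\rfloor$ or one less. Since $h\le W/2$,

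$$|\Pi(X)|\le2^{6h}\cdot2^W\cdot2^{4h}\le2^{6W}.$$

*Step 4: Computation.* Compute $d$ by a shortest path algorithm. For each noncrossing set $R$, use linear programming to decide whether some point of $\tilde P$ has exactly the pairs of $R$ tight. The sets that pass this test are the sets $R_F$, and the rank of their equations gives $\dim F$. ∎

### 3.3 Recursion

**Definition.** A *list* for a part $X$ is a set $\Lambda$ of state assignments to $E(X)$, with rational weights $\lambda(\omega)$ of either sign. It *represents* $X$ if, for every assignment $\omega'$ to the other arcs,

$$\sum_{\omega\in\Lambda}\lambda(\omega)\,[\omega\cup\omega'\text{ is feasible}]=\sum_{\text{all }\omega}\Pr(\omega)\,[\omega\cup\omega'\text{ is feasible}]. \tag{5}$$

A single node is represented by the empty assignment with weight 1. For $X=V$, the right side of Equation 5 is the probability we seek.

**Proposition 3.3** *Let $X$ have children $X_1,X_2$, represented by lists $\Lambda_1,\Lambda_2$. Form all assignments $\omega_1\cup\omega_2\cup\eta$, where $\omega_i\in\Lambda_i$ and $\eta$ assigns states to the arcs between $X_1$ and $X_2$. With weights $\lambda_1(\omega_1)\lambda_2(\omega_2)\Pr(\eta)$, these assignments represent $X$.*

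**Proof:** Fix $\omega'$. For each $\omega_2$ and $\eta$, apply Equation 5 to $X_1$ with outside assignment $\omega_2\cup\eta\cup\omega'$. This replaces $\lambda_1$ by the true distribution on $E(X_1)$. Then do the same for $X_2$. By independence, the product of the three distributions is the distribution on $E(X)$. ∎

**Proposition 3.4** *From a list representing $X\ne V$, Gaussian elimination on the signatures produces a list of at most $2^{6W}$ assignments that also represents $X$.*

**Proof:** Choose members of the list whose signatures form a basis for the span of all its signatures. Express $\sum_\omega\lambda(\omega)\sigma_\omega$ in this basis, and use the coefficients as the new weights. By Equation 3, the left side of Equation 5 depends on the list only through this sum. ∎

### 3.4 An Efficient Implementation

Table 1 combines these operations.

**Table 1: Signed List Algorithm**

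> **Given:** An instance in normal form, with a bond hierarchy of width $W$.
>
> **Output:** The probability of feasibility.
>
> **Procedure:**
> 1. Give each leaf the list consisting of the empty assignment with weight 1.
> 2. **For** each other part $X$, children first, **do**: combine the lists of its children by Proposition 3.3; if $X\ne V$, shorten the result by Proposition 3.4.
> 3. Test each assignment in the list of $V$ for feasibility. **Return** the total weight of the feasible ones.

**Proposition 3.5** *The Signed List Algorithm is correct and uses $2^{O(W)}L^{O(1)}$ bit operations.*

**Proof:** Correctness follows by induction from Propositions 3.3 and 3.4. The arcs between $X_1$ and $X_2$ lie in $\delta(X_1)$, so they have at most $4^W$ assignments. A combined list therefore has at most $2^{14W}$ members. Proposition 3.2 bounds the cost of their signatures, and elimination takes $2^{O(W)}$ arithmetic operations.

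It remains to bound the lengths of the weights. Keep each list over a common denominator. Combining adds the bit lengths of the two lists and of the probabilities of the joining arcs. Shortening multiplies the weight vector by a matrix whose entries, by Cramer's rule, are minors of the signature matrix divided by one common minor. These minors have order at most $2^{6W}$ and entries $0,\pm1$, so shortening adds $2^{O(W)}$ bits. There are $O(m)$ parts, and hence every number has $2^{O(W)}L^{O(1)}$ bits. ∎

Propositions 3.1 and 3.5 give the main theorem.

**Theorem 3.6** *The interval flow problem on a planar graph with $m$ arcs and ranges of length at most $U$ can be solved exactly and deterministically in time $(U+1)^{O(\sqrt m)}L^{O(1)}$.*

The reductions of Section 2.2 now yield the following corollary.

**Corollary 3.7** *The threshold flow problem on any planar graph can be solved in time $2^{O(\sqrt m)}L^{O(1)}$. The threshold project scheduling problem on any source-sink planar graph can be solved in time $2^{O(\sqrt m\log m)}L^{O(1)}$.*

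**Corollary 3.8** *Consider a planar network with independent random integer capacities at most $U$. The bound of Theorem 3.6 holds for each of the following problems.*

1. *Nodes also fail independently, and a failed node passes no flow. Find the probability that given integer supplies can be routed.*
2. *The edges are undirected. Find the probability that two commodities with given integer supplies can be routed simultaneously, with fractional flows allowed.*

**Proof:** (1) When $v$ fails, give all arcs of its tree in Proposition 3.1 the state $\{0\}$, before $x^0$ is subtracted. Call $v$ *open* for $X$ if its subdivided tree meets both $X$ and the complement of $X$. These trees are disjoint and connected, so at most $W$ nodes are open.

For each up/down assignment to the open nodes, keep a list representing the conditional distribution on $E(X)$. To combine lists, condition on all nodes open for $X_1$ or $X_2$. This restores the independence used in Proposition 3.3. Then average over those nodes that are not open for $X$, and shorten. The cost grows by a factor $2^{O(W)}$.

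(2) The capacity condition $|x^1_e|+|x^2_e|\le\kappa_e$ is equivalent to the pair of conditions $|x^1_e\pm x^2_e|\le\kappa_e$. So two single-commodity instances, with supplies $b^1+b^2$ and $b^1-b^2$, must both be feasible for the same capacities. Their normal forms have the same graph and weights. Multiplying the two copies of Equation 3 shows that the tensor product of the two signatures serves as a signature for joint feasibility. It has at most $2^{12W}$ coordinates, and the algorithm is otherwise unchanged. ∎

## 4 Lower Bounds for Critical Networks

We now show that these running times cannot be substantially improved, even for the networks of [5]. Feasibility of a single state is a convex condition, so it does not directly encode a hard problem. Negative weights will let us impose nonconvex conditions, and interpolation in the manner of Valiant [23] will remove the negative weights.

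### 4.1 Prescribing Potential Differences

A *skeleton* consists of:

- a source-sink planar graph $\Gamma$, with integer node *levels* that increase strictly along arcs;
- an integer $J\geq1$ and a set $D_e\subseteq\{0,\dots,J\}$ for each arc;
- an integer $r$ with $0<r<k$, where $k$ is $J+1$ times the level difference between $s$ and $t$.

For a real node potential $y$ and an arc $e=(u,v)$, put $\tau_e=y_v-y_u$. Call $y$ *admissible* if $y_s=0$, $y_t=r$, and $\lfloor\tau_e\rfloor\in D_e$ for all $e$.

Let $M_e$ be $J+1$ times the level difference along $e$. Form a graph $H$ by replacing $e$ with parallel directed paths, called *branches*, each having $M_e$ arcs. Each arc of $H$ carries a pair of weights, the first for operating and the second for failing. The branches of $e$ are as follows.

- One branch has $J$ arcs of weights $(1,1)$ and one arc of weights $(1,-1)$.
- For each $j\in\{0,\dots,J\}\setminus D_e$ there are two identical branches. Each has $j$ arcs of weights $(\frac12,\frac12)$ and one arc of weights $(1-2^j,2^j)$.

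All remaining arcs have weights $(1,0)$. The weight $w(S)$ of a set $S$ of failed arcs is the product of the second weights on $S$ and the first weights off $S$. Let $N_e(S)$ be the largest number of failed arcs on a branch of $e$. For an integer $i\ge0$, let $F_e(i)$ be the total weight of those failure sets within the branches of $e$ that have $N_e\le i$.

**Lemma 4.1** *$F_e(i)>0$ if $i\in D_e$, and $F_e(i)=0$ otherwise.*

**Proof:** $F_e(i)$ is a product with one factor for each branch. The first branch contributes the coefficient of $z^i$ in $(1+z)^J(1-z)/(1-z)$, namely $\binom Ji$. This is positive for $i\le J$ and zero for $i>J$.

Put $B(i)=2^{-j}\sum_{i'\le i}\binom j{i'}$. A branch for $j$ contributes

$$(1-2^j)B(i)+2^jB(i-1)=B(i)-\binom ji .$$

This is negative for $i<j$, zero for $i=j$, and 1 for $i>j$. Each such factor occurs twice. ∎

Every $(s,t)$-path of $H$ has $k$ arcs. With unit task times and deadline $k+r$, the graph $H$ is therefore an $r$-critical scheduling instance. Its $(s,t)$-dual is a $k$-flow graph, because a potential increasing by 1 along every arc of $H$ gives a flow of value $k$. With threshold $k-r$, this dual is an $r$-critical flow instance. Both graphs are source-sink planar. Let $m$ be their number of arcs.

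**Proposition 4.2** *Suppose every admissible potential is integral. Take either of the two instances. Whether an admissible potential exists can be decided in polynomial time from the answers for $m+1$ probability vectors, whose entries lie in $(0,1)$ and have $O(J+\log m)$ bits.*

**Proof:** The schedule survives $S$ exactly when the polytope

$$P_S=\{y:\ y_s=0,\ y_t=r,\ \tau_e\ge N_e(S)\text{ for all arcs }e\text{ of }\Gamma\}$$

is nonempty.

For the flow instance, subtract a surviving flow of value $k-r$ from the all-ones flow. The result is a flow of value $r$ that lies in $[0,1]$ on every arc and equals 1 on $S$, and this step is reversible. Such a flow corresponds to a potential on $H$. Across a branch of $e$ with $i$ failed arcs, the possible potential differences form the interval $[i,M_e]$. So the same criterion holds for the flow instance once the inequalities $\tau_e\le M_e$ are added to $P_S$.

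In both cases $P_S$ has integer vertices by (P1). Define

$$\Phi(w)=\sum_Sw(S)\,[P_S\ne\emptyset],\qquad Z(\nu)=\sum_Sw(S)\,\big|P_S\cap\tfrac1\nu\mathbb Z^{V(\Gamma)}\big|.$$

By (P4), $Z$ is a polynomial in $\nu$ with constant term $\Phi(w)$. Exchanging the order of summation gives

$$Z(\nu)=\sum_y\prod_eF_e(\lfloor\tau_e\rfloor),$$

where $y$ has coordinates in $\frac1\nu\mathbb Z$ and satisfies $y_s=0$, $y_t=r$, and $\tau\ge0$. The extra inequalities of the flow case can be omitted here, since $F_e(i)=0$ for $i>J$ and $M_e\ge J+1$.

By Lemma 4.1, admissible potentials contribute positive terms and all others contribute zero. Admissible potentials are integral, so $Z(\nu)$ does not depend on $\nu$. Hence $\Phi(w)>0$ exactly when an admissible potential exists.

Finally, replace each individual weight $\alpha$ by $1-\theta+\theta\alpha$. Then $\Phi$ becomes a polynomial in $\theta$ of degree at most $m$. For $0\le\theta<1/(2^J+1)$, all weights are positive. Dividing each pair by its sum then turns $\Phi$ into a threshold probability times a known factor. Evaluate at $m+1$ equally spaced points of this interval and interpolate to $\theta=1$. ∎

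### 4.2 Encoding a Clique

In the *multicolored clique problem*, the vertices $1,\dots,n$ of a graph are divided into $\ell$ blocks of $q\ge2$ consecutive numbers. One asks for a clique with one vertex in each block. The following facts are standard [13, Chapters 13 and 14].

- The problem is W[1]-hard with parameter $\ell$.
- Under ETH, it has no $g(\ell)n^{o(\ell)}$ algorithm for any computable $g$.
- Under ETH, it has no $2^{o(\ell)}$ algorithm when $q=3$. This follows from the sparsification lemma and the usual reduction from 3-SAT, with one block per clause.

Call $i$ and $j$ *compatible* if they are equal, or if they are adjacent and lie in different blocks. We use a grid whose rows and columns select vertices, as is common in planar lower bounds [12, 13].

The nodes of $\Gamma$ are the pairs $(i,j)$ with $0\le i,j\le n$, and the level of $(i,j)$ is $i+j$. Put $s=(0,0)$, $t=(n,n)$, $J=6$, and $r=6\ell$. Table 2 lists the arcs. The last two rows apply to each block $\{a+1,\dots,a+q\}$ and each $2\le i\le q$.

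**Table 2: Arcs of the Skeleton**

| Type | Arc | $D_e$ |
|---|---|---|
| horizontal | $(i-1,j)\to(i,j)$ | $\{0,2\}$ |
| vertical | $(i,j-1)\to(i,j)$ | $\{0,4\}$ |
| diagonal | $(i-1,j-1)\to(i,j)$ | $\{0,2,4,6\}$ if $i,j$ are compatible; otherwise $\{0,2,4\}$ |
| bottom fan | $(a,0)\to(a+i,0)$ | $\{0,2\}$ if $i<q$; $\{2\}$ if $i=q$ |
| left fan | $(0,a)\to(0,a+i)$ | $\{0,4\}$ if $i<q$; $\{4\}$ if $i=q$ |

Draw the fan arcs nested, outside the grid. Then $\Gamma$ is source-sink planar, and every bounded face is a triangle.

**Lemma 4.3** *Every admissible potential of this skeleton is integral. An admissible potential exists if and only if there is a multicolored clique.*

**Proof:** Let $y$ be admissible. The three differences on a triangle satisfy $\tau_3=\tau_1+\tau_2$. Thus $\lfloor\tau_3\rfloor-\lfloor\tau_1\rfloor-\lfloor\tau_2\rfloor$ is 0 or 1. It is even, so it is 0. The rounded values $\lfloor\tau_e\rfloor$ are therefore themselves the differences of a potential.

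Compare the two routes around a grid square modulo 4. The two horizontal arcs must have the same rounded value, and then so must the two vertical arcs. Hence horizontal values depend only on $i$, and vertical values only on $j$.

Let $A$ be the set of indices $i$ with horizontal value 2, and $A'$ the set of indices $j$ with vertical value 4. The outermost fan arcs force each set to contain exactly one member of each block. The rounded values along any $(s,t)$-path thus sum to $6\ell=r$. The true differences also sum to $r$, so all fractional parts vanish and $y$ is integral.

For $i\in A$ and $j\in A'$, the diagonal arc has value 6, so $i$ and $j$ are compatible. It follows that $A=A'$ and that $A$ is a clique. Conversely, a multicolored clique $A$ gives the admissible potential

$$y(i,j)=2\,|A\cap\{1,\dots,i\}|+4\,|A\cap\{1,\dots,j\}|.\qquad∎$$

**Theorem 4.4** *Consider either threshold problem on source-sink planar $r$-critical instances, with $r$ part of the input. The problem is W[1]-hard with parameter $r$ under Turing reductions. If ETH holds, then for every computable function $g$:*

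1. *the problem has no algorithm with running time $2^{o(\sqrt m)}L^{O(1)}$;*
2. *the problem has no algorithm with running time $g(r)L^{o(r)}$;*
3. *the interval flow problem has no algorithm with running time $g(m)U^{o(\sqrt m)}L^{O(1)}$.*

**Proof:** For the skeleton of Table 2, each arc has a bounded number of branches, and $\sum_eM_e=O(n^2+\ell q^2)$. Thus $m=O(n^2)$, $r=6\ell$, and $L=n^{O(1)}$. Proposition 4.2 and Lemma 4.3 give W[1]-hardness and statement 2. Taking $q=3$ gives $m=O(\ell^2)$, which proves statement 1.

For statement 3, use a grid of the same shape with side $2\ell$, in which each fan is a single arc spanning two steps. Put $J=2(q^2-1)$ and $r=J\ell$. Number the vertices of each block from 0 to $q-1$. With $0\le\alpha,\beta<q$, allow the following values:

- $2\alpha$ on horizontal arcs and $2q\beta$ on vertical arcs;
- only $2(q-1)$ on bottom fan arcs and only $2q(q-1)$ on left fan arcs;
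- $2\alpha+2q\beta$ on diagonal arcs, except that on the diagonal ending at $(2i,2j)$, vertex $\alpha$ of block $i$ must be compatible with vertex $\beta$ of block $j$.

All allowed values are even, so the rounded differences again come from a potential. Comparison modulo $2q$ shows that $\alpha$ depends only on the column and $\beta$ only on the row. The fans force the rounded total to be $r$, which gives integrality. The even-numbered columns and rows then select a multicolored clique, as in Lemma 4.3. Conversely, a clique determines the even-numbered values, and the fans determine the others. So Proposition 4.2 applies.

In the resulting flow instance, the branches of $e$ become bundles of parallel arcs joined in series. They act as a single arc of capacity $M_e-N_e\le2(J+1)$, whose distribution is computable in polynomial time. We obtain interval flow instances with $O(\ell^2)$ arcs and $U=O(q^2)$. The algorithm excluded in statement 3 would therefore solve multicolored clique in time $g'(\ell)n^{o(\ell)}$ for some computable $g'$. ∎

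## 5 Summary and Further Challenges

### 5.1 Computational Complexity

The bounds are collected below, with polynomial factors omitted. The last column assumes ETH.

| Problem | Algorithm | Excluded |
|---|---|---|
| Planar threshold flow | $2^{O(\sqrt m)}$ | $2^{o(\sqrt m)}$ |
| Planar flow, random integer capacities at most $U$ | $(U+1)^{O(\sqrt m)}$ | $g(m)U^{o(\sqrt m)}$ |
| Source-sink planar scheduling | $2^{O(\sqrt m\log m)}$ | $2^{o(\sqrt m)}$ |

The first and third lower bounds hold already for source-sink planar critical networks, where time $g(r)m^{o(r)}$ is excluded as well. By the identities in [5, Sections 2.2 and 2.3], these bounds also apply to the weighted $r$-path and $r$-disjoint-path subset problems. They leave room for a polynomial algorithm at each fixed $r$, but not for one whose degree is independent of $r$.

For scheduling, a factor $\log m$ in the exponent remains between our bounds. It arises because adjacent events can accumulate very different delays, so that Proposition 2.2 needs ranges of length about $m$. We do not know whether this factor can be removed.

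### 5.2 Application to Performability Analysis

For planar networks with bounded capacities, an arbitrary flow requirement can be evaluated within a time bound of the same form as Bienstock's bound for connectivity. No assumption about the design margin is needed. Proposition 3.5 gives a better bound when the weighted hierarchy is narrow, although we have not tried to make its constants practical.

Corollary 3.8 treats the first case of the multi-commodity question raised in [5]. Two directed commodities, or three undirected ones, are a natural next step. The Euler characteristic still applies to them, but their boundary polytopes are no longer given by difference systems, and a different family of patterns would be needed.
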